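\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cond}{Condition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\title{Minimax adaptive Gibbs posterior inference on a L\'evy density at high and low sampling frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L\'evy density describes how often a L\'evy process makes jumps of each size. Discrete observations of the process have no tractable likelihood, so Wang and Martin proposed a Gibbs posterior for this density. For $n$ observations with spacing $\Delta$, they showed that it adapts to the unknown Besov smoothness $\alpha$, up to a logarithmic factor, provided that $n\Delta^{5/3}$ is bounded. We construct a Gibbs posterior that has neither the logarithmic loss nor the sampling restriction. For every $\alpha>0$ and every design with $\Delta\le1$ and $t_n=n\Delta\to\infty$, it concentrates in $L_2$ on the estimation window at the rate
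\[ t_n^{-\alpha/(2\alpha+1)}+(U_n^{-1}\log U_n)^\alpha,\qquad U_n=(\Delta^{-1}\log t_n)^{1/2}. \]
No moments are assumed, no regularity is assumed outside the window, and the tuning involves no unknown quantity. We prove a matching lower bound, in which the factor $\log U_n$ arises from the edges of the window. In particular, the rate available from the full sample path can be attained if and only if $n\Delta^{\alpha+3/2}(\log t_n)^{\alpha+1/2}$ is bounded.
\end{abstract}

\section{Introduction}
\label{S:intro}

Asset prices move both gradually and by sudden jumps, and L\'evy processes are the simplest models that allow for both. Such a process $X=\{X(t):t\ge0\}$ has a drift $\mu$, a volatility $\sigma$, and a L\'evy measure $\Psi$, which gives the intensity of jumps of each size. For assessing jump risk, the quantity of interest is the density $\psi^\star$ of $\Psi$ on a window $D=[a,b]$ that excludes the origin.

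Suppose that $X$ is recorded at times $\Delta,2\Delta,\ldots,t_n=n\Delta$. Two difficulties arise. Each increment mixes the jumps of interest with other jumps and with Brownian noise, and the density of an increment has no usable form. \citet{wm} dealt with the second difficulty by a \emph{Gibbs posterior} \citep{zhang,bhw}, in which an empirical risk takes the place of the negative log-likelihood. They dealt with the first by requiring very frequent sampling. Their main result, Theorem~3, states that if $\psi^\star$ is bounded and has unknown Besov smoothness $\alpha$ on $D$, then their posterior concentrates at the rate
\begin{equation}
\label{eq:old}
(\log t_n)^{1/2}\,t_n^{-\alpha/(2\alpha+1)},\qquad\text{provided that } n\Delta^{5/3}=O(1).
\end{equation}
The prior must also be tuned against the unknown value of $\sup_D\psi^\star$. They leave open whether the sampling condition comes from their proof or from their choice of basis.

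This paper determines the best possible rate for all $\Delta\le1$, and gives a Gibbs posterior, with a new empirical risk and a different prior, that attains it adaptively. The rate is
\begin{equation}
\label{eq:rate}
\eps_n=\max\Bigl\{t_n^{-\alpha/(2\alpha+1)},\ \Bigl(\frac{\log U_n}{U_n}\Bigr)^{\alpha}\Bigr\},\qquad U_n=\Bigl(\frac{\log t_n}{\Delta}\Bigr)^{1/2}.
\end{equation}
The upper bound, Theorem~\ref{thm:upper}, removes the logarithm and the sampling condition from \eqref{eq:old}. It does not require $\psi^\star$ to be bounded, and its only tuning condition is a numerical inequality between two constants chosen by the user. The lower bound, Theorem~\ref{thm:lower}, shows that no procedure improves on \eqref{eq:rate}. The analogy with Gaussian deconvolution suggests that the second term should be $U_n^{-\alpha}$. It is larger because jumps with sizes just outside $D$ can mask features of $\psi^\star$ just inside $D$. To our knowledge, this minimax rate is new for point estimation as well.

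Section~\ref{S:background} describes the model and earlier work, and Section~\ref{S:gibbs} constructs the posterior. The results are stated in Section~\ref{S:theory}. Section~\ref{S:comp} explains how to sample from the posterior, and Section~\ref{S:discuss} discusses what remains open. The proofs are in the appendices.

\section{Background}
\label{S:background}

\subsection{Model}

By the L\'evy--Khintchine formula \citep[e.g.,][]{sato}, $\E e^{\ii uX(t)}=e^{t\eta(u)}$, where
\[ \eta(u)=\ii\mu u-\tfrac12\sigma^2u^2+\int(e^{\ii ux}-1-\ii ux1_{|x|<1})\,\Psi(dx) \]
and $\int\min(1,x^2)\,\Psi(dx)<\infty$. The increments $Y_i=X(i\Delta)-X((i-1)\Delta)$, $i=1,\ldots,n$, are independent copies of a variable $Y$ with characteristic function $\phi=e^{\Delta\eta}$.

We write $\F f(u)=\int e^{\ii ux}f(x)\,dx$, and similarly for measures. The symbol $\|\cdot\|$ denotes the $L_2(D)$ norm of a function or the Euclidean norm of a vector, and $\|\cdot\|_p$ denotes the $L_p(\RR)$ norm.

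Differencing the exponent is a classical way to recover $\Psi$ without assuming moments. For $\lambda>0$, let $w(x)=2(1-\cos\lambda x)$. Then
\begin{equation}
\label{eq:gamma}
\gamma(u):=2\eta(u)-\eta(u+\lambda)-\eta(u-\lambda)=\F\rho(u),\qquad \rho=\sigma^2\lambda^2\delta_0+w\,\Psi .
\end{equation}
The measure $\rho$ is finite, and its density on $D$ is $w\psi^\star$. In particular,
\begin{equation}
\label{eq:gamma0}
|\gamma(u)|\le\gamma(0)=-2\re\eta(\lambda).
\end{equation}

\subsection{Existing approaches}

Likelihood-based posteriors have been studied in special models, including compound Poisson processes \citep{gms,ns} and gamma-type subordinators \citep{bgss}. For general L\'evy processes, most work follows one of two routes.

The first treats increments as if they were jumps, estimating $\int f\,d\Psi$ by $t_n^{-1}\sum_if(Y_i)$. This introduces a bias that must be controlled by taking $\Delta$ small. \citet{fl09,fl11} obtains the rate $t_n^{-\alpha/(2\alpha+1)}$ for known $\alpha$ when $n\Delta^2=O(1)$. His bias bound assumes that the L\'evy density is Lipschitz near $D$ and bounded away from the origin. \citet{uk} obtain adaptive point estimators under a similar sampling condition, and \citet{dm} study a related wavelet method. The empirical risk of \citet{wm} is of this type.

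The second route inverts the empirical characteristic function \citep{br,nr}. \citet{kr} treat arbitrary sampling frequencies, under moment conditions and in a weak metric. Adaptive estimators are available at high frequency under global smoothness and moment conditions \citep{cg}, at low frequency for linear functionals of finite variation processes \citep{kappus}, and across frequencies for compound Poisson processes \citep{coca,dk}. Closest to our local setting is \citet[Proposition~2]{trabs}. For locally H\"older densities with more than four moments, and allowing a Brownian part, he obtains the rate $U_n^{-\alpha}$ at low frequency. Theorem~\ref{thm:lower} shows that this rate is out of reach on the larger Besov class considered here.

Priors with a random number of basis terms commonly lose a logarithmic factor. \citet{hrs} and \citet{gz} showed, in other models, that priors acting on blocks of coefficients avoid this loss. Our prior uses their idea.

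\section{Gibbs posterior distribution}
\label{S:gibbs}

We base the empirical risk on the identity \eqref{eq:gamma}, which is exact for every $\Delta$. Throughout, $t_n\ge3$.

\paragraph{Estimating $\gamma$.}
The data first select a scale. Let $m_0=\lceil\max(|a|,|b|)\rceil$, and let $\hat m$ be the smallest integer $m\ge m_0$ for which
\[ \hat H(m):=t_n^{-1}\sum_{i=1}^n\min(1,Y_i^2/m^2)\le 1/16 . \]
With $m=\hat m$, set $\lambda=1/m$ and $V=U_n/(4m)$. Since $0<|\lambda x|\le1$ on $D$, we have $\underline w:=\min_Dw>0$. Put $\hat\phi(u)=n^{-1}\sum_ie^{\ii uY_i}$ and
\[ \hat\gamma(u)=\frac1\Delta\Log\frac{\hat\phi(u)^2}{\hat\phi(u+\lambda)\,\hat\phi(u-\lambda)}, \]
where $\Log$ is the principal branch. We set $\hat\gamma(u)=0$ if the logarithm is undefined or has modulus greater than~$2$. Only the frequencies $|u|\le V$ will be used.

\paragraph{Inversion inside the window.}
Because $\Psi$ may be irregular outside $D$, we invert the transform with kernels that never look outside $D$. For $j\ge0$, let
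\[ K_j=2^j,\qquad h_j=\frac{b-a}{16K_j},\qquad N_j=\lceil Vh_j\rceil . \]
Let $p_j$ be the density of $4+T_1+T_2+N_j^{-1}(T_3+\cdots+T_{N_j+2})$, where the $T_i$ are independent and uniform on $[-1,1]$. It is supported on $[1,7]$ and bounded by $1$. Define weights $c_{ji}$ and kernels $\kappa_j$ by
\begin{equation}
\label{eq:kernel}
\sum_{i=0}^jc_{ji}z^i=\prod_{q=1}^j\frac{1-2^{-q}z}{1-2^{-q}},\qquad
\kappa_j(y)=\sum_{i=0}^j\frac{c_{ji}}{2^ih_j}\,p_j\Bigl(\frac{y}{2^ih_j}\Bigr).
\end{equation}
Both ingredients are classical. Repeated convolution of uniform densities combines compact support with a very small Fourier tail \citep[Section~1.3]{hormander}. The weights are those of Richardson extrapolation, and \citet{seeley} used similar ones to handle all orders of smoothness at once.

Let $e_x=1$ on the left half of $D$ and $e_x=-1$ on the right half. For a bounded function $z$, put
\[ \A_jz(x)=\frac1{2\pi}\int e^{-\ii ux}\,\F\kappa_j(-e_xu)\,z(u)\,du,\qquad x\in D. \]
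If $\nu$ is a finite signed measure, then Fourier inversion gives
\begin{equation}
\label{eq:space}
\A_j\F\nu(x)=\int\kappa_j\{e_x(y-x)\}\,\nu(dy).
\end{equation}
As $\kappa_j$ is supported on $[h_j,7h_0]$, only $y\in[a+h_j,b-h_j]$ contributes to this integral.

\paragraph{Empirical risk.}
Let $f_1,f_2,\ldots$ be the orthonormal Legendre polynomials on $D$, and let $P_K$ be the orthogonal projection onto the span of the first $K$. Define
\[ \hat\psi_j=P_{K_j}\bigl\{w^{-1}\re\A_j(\hat\gamma1_{[-V,V]})\bigr\},\qquad \bar\psi_j=P_{K_j}\{w^{-1}\A_j\gamma\}, \]
with $\hat\psi_{-1}=\bar\psi_{-1}=0$. Let $\hat\theta_j,\bar\theta_j\in\RR^{K_j}$ be the coefficient vectors of $\hat\psi_j-\hat\psi_{j-1}$ and $\bar\psi_j-\bar\psi_{j-1}$. We represent a candidate density as a sum of successive refinements,
\[ \psi=\sum_{j=0}^J\sum_{k=1}^{K_j}\theta_{jk}f_k,\qquad\theta_j\in\RR^{K_j},\quad J=\lfloor\log_2t_n\rfloor, \]
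and give block $j$ the empirical risk
\[ R_{n,j}(\theta_j)=\|\theta_j\|^2-2\langle\theta_j,\hat\theta_j\rangle . \]
The population version, with $\bar\theta_j$ in place of $\hat\theta_j$, is minimized at $\bar\theta_j$. The refinements with these coefficients sum over $j\ge0$ to $\psi^\star$, whatever the value of $\Delta$; see Lemma~\ref{lem:bias}. The data carry little information about fine blocks, so we weight block $j$ by an effective time horizon,
\begin{equation}
\label{eq:tnj}
t_{n,j}=\frac{h_0\,\underline w^2}{400}\,\bigl(t_n^{-1}+e^{-Vh_j/3}\bigr)^{-1}.
\end{equation}

\paragraph{Prior and posterior.}
Fix $\beta>0$. Under the prior, the blocks are independent with laws
\begin{equation}
\label{eq:prior}
\tilde\Pi_j=(1-e^{-\beta K_j})\,\delta_0+e^{-\beta K_j}\sum_{l\in\mathbb Z}q_l\,\nm(0,2^lI_{K_j}),
\end{equation}
where the probabilities $q_l$ are proportional to $(1+|l|)^{-2}$. For a learning rate $\omega>0$, the Gibbs posterior is
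\begin{equation}
\label{eq:gibbs}
\Pi_n(d\theta)\propto\prod_{j=0}^Je^{-\omega t_{n,j}R_{n,j}(\theta_j)}\,\tilde\Pi_j(d\theta_j).
\end{equation}
We also write $\Pi_n$ for the induced law of $\psi$ and of the \emph{complexity index} $K=\max\{K_j:\theta_j\ne0\}$, with $\max\emptyset=0$.

\section{Gibbs posterior concentration rates}
\label{S:theory}

\subsection{Setup and objectives}

For $\alpha>0$, let $r=\lfloor\alpha\rfloor+1$, and let $\nabla_h^r$ be the $r$th forward difference with step $h$. The norm of the Besov space $\mathcal B_\infty^\alpha(L_2(D))$ is
\[ \|f\|_{(\alpha)}=\|f\|+\sup_{0<h<(b-a)/r}h^{-\alpha}\|\nabla^r_hf\|_{L_2[a,b-rh]} . \]
\citet{wm} allow the spaces $\mathcal B^\alpha_\infty(L_p(D))$ for all $p\ge2$, and this one contains the others. For $B\ge1$, let $\PP(\alpha,B)$ be the set of laws of L\'evy processes whose L\'evy measure has a density $\psi^\star$ on $D$ and which satisfy
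\begin{equation}
\label{eq:class}
\|\psi^\star\|_{(\alpha)}\le B,\qquad\sup_{|u|\le1/B}|\eta(u)|\le1/200 .
\end{equation}
The second requirement serves only to make the results uniform. Since $\eta$ is continuous and $\eta(0)=0$, \emph{every} L\'evy process with $\|\psi^\star\|_{(\alpha)}<\infty$ belongs to $\PP(\alpha,B)$ for large $B$. Outside $D$, the L\'evy measure may have atoms, infinite variation, and arbitrarily heavy tails.

Our objective is to find the best concentration rate over $\PP(\alpha,B)$ and to attain it without knowing $\alpha$ or $B$. The rate \eqref{eq:rate} equals $(K_n^\star)^{-\alpha}$, where
\[ K_n^\star=\min\{t_n^{1/(2\alpha+1)},\ U_n/\log U_n\} \]
plays the role of the oracle complexity.

\subsection{Adaptive concentration}

\begin{cond}
\label{cond:main}
\mbox{}
\begin{enumerate}
\item The spacing satisfies $0<\Delta=\Delta_n\le1$, and $t_n=n\Delta\to\infty$.
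\item The constants in \eqref{eq:prior} and \eqref{eq:gibbs} satisfy $\beta>9\omega$.
\end{enumerate}
\end{cond}

\begin{thm}
\label{thm:upper}
Under Condition~\ref{cond:main}, for every $\alpha>0$ and $B\ge1$ there is a constant $M$ such that
\[ \sup_{\PP(\alpha,B)}\E\,\Pi_n\bigl(\|\psi-\psi^\star\|>M\eps_n\ \text{ or }\ K>MK_n^\star\bigr)\to0,\qquad n\to\infty. \]
Moreover, the posterior mean $\tilde\psi_n$ satisfies $\sup_{\PP(\alpha,B)}\prob(\|\tilde\psi_n-\psi^\star\|>M\eps_n)\to0$.
\end{thm}

To compare with \eqref{eq:old}, suppose that $n\Delta^{5/3}=O(1)$. Then $\eps_n\asymp t_n^{-\alpha/(2\alpha+1)}$ for all $\alpha>1/6$, which includes the range $\alpha>1/2$ used in the proof of \citet{wm}. So the logarithm disappears in their setting, and a constant $M$ replaces their diverging sequence $M_n$. The statement about $K$ says that the posterior does not overfit by more than a constant factor. At the other extreme, when $\Delta$ is fixed, the same posterior concentrates at the rate $(\log\log n)^\alpha(\log n)^{-\alpha/2}$.

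\subsection{Optimality and the sampling threshold}

In the next theorem, $Q_n$ ranges over all probability distributions on $L_2(D)$ that depend on $Y_1,\ldots,Y_n$. This covers Bayesian posteriors, Gibbs posteriors, and point estimators, all of which may use $\alpha$ and $B$.

\begin{thm}
\label{thm:lower}
Under Condition~\ref{cond:main}.1, for every $\alpha>0$ and $B\ge1$ there is a constant $c>0$ such that
\[ \liminf_{n\to\infty}\ \inf_{Q_n}\ \sup_{\PP(\alpha,B)}\E\,Q_n(\|\psi-\psi^\star\|>c\,\eps_n)\ge\tfrac12 . \]
The bound still holds if $X$ is restricted to be a Brownian motion with a known volatility plus a compound Poisson process. If $\alpha>1/2$, the L\'evy density may further be required to be at most $1$ on all of $\RR$.
\end{thm}

Thus $\eps_n$ is the minimax rate, logarithms included. The second term has the following explanation. Brownian noise hides the frequencies above a multiple of $U_n$. A function made only of such frequencies can nevertheless look, inside $D$, like a smooth bump of width $d$ at an endpoint, if it is allowed to be larger by a factor $e^{O(U_nd)}$ outside $D$. The class permits a factor polynomial in $U_n$, and so $d$ can be of order $U_n^{-1}\log U_n$.

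The two theorems also show exactly when discrete sampling costs nothing in rate.

\begin{cor}
\label{cor:threshold}
Under Condition~\ref{cond:main}, the following are equivalent.
\begin{enumerate}
\item $n\Delta^{\alpha+3/2}(\log t_n)^{\alpha+1/2}=O(1)$.
\item For some $M$, $\sup_{\PP(\alpha,B)}\E\,\Pi_n(\|\psi-\psi^\star\|>Mt_n^{-\alpha/(2\alpha+1)})\to0$.
\item Statement 2 holds with some sequence $Q_n$ in place of $\Pi_n$.
\end{enumerate}
\end{cor}

For every $\alpha>1/2$, this threshold is strictly weaker than the condition $n\Delta^2=O(1)$ used for projection estimators. For example, when $\alpha=2$ it allows $\Delta$ of order $n^{-2/7}$, up to a logarithm. Projection estimators were analyzed for $\Delta\lesssim n^{-1/2}$, and \eqref{eq:old} requires $\Delta\lesssim n^{-3/5}$.

\section{Practical implementation}
\label{S:comp}

Once the $\hat\theta_j$ have been computed by numerical integration, independent posterior draws are available without a Markov chain. Write \eqref{eq:prior} as $\sum_v\tilde\pi_j(v)\,\nm(0,vI)$, where $v\in\{0\}\cup\{2^l:l\in\mathbb Z\}$, and put $s_j^2=(2\omega t_{n,j})^{-1}$. The factor $e^{-\omega t_{n,j}R_{n,j}(\theta_j)}$ is proportional to $\exp\{-\|\theta_j-\hat\theta_j\|^2/(2s_j^2)\}$. By conjugacy, we can therefore sample each block independently in two steps. First draw $v$ with probability
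\begin{equation}
\label{eq:postv}
\pi_{n,j}(v)\propto\tilde\pi_j(v)\,(v+s_j^2)^{-K_j/2}\exp\Bigl\{-\frac{\|\hat\theta_j\|^2}{2(v+s_j^2)}\Bigr\},
\end{equation}
and then draw
\begin{equation}
\label{eq:posttheta}
\theta_j\mid v\sim\nm\Bigl(\frac{v}{v+s_j^2}\,\hat\theta_j,\ \frac{vs_j^2}{v+s_j^2}\,I\Bigr).
\end{equation}
A sampled $\psi$ may be replaced by its positive part, which is at least as close to $\psi^\star$. The numerical constants in Section~\ref{S:gibbs} were chosen to simplify the proofs, and we have not tuned them for finite samples.

\section{Discussion}
\label{S:discuss}

A single Gibbs posterior attains the minimax rate for a L\'evy density on a window, for all orders of smoothness and all spacings $\Delta\le1$. The exact identity \eqref{eq:gamma} removes the discretization bias, the kernels \eqref{eq:kernel} limit the influence of jumps outside the window, and the block prior removes the logarithmic cost of adaptation.

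Our optimality claim concerns the class $\PP(\alpha,B)$. Theorem~\ref{thm:upper} also applies to its subclasses, such as H\"older densities or processes without a Brownian part. On these, however, the second term of \eqref{eq:rate} need not be optimal, and we have not shown that the posterior adapts to them. We have also not studied the coverage of credible sets, which will depend on the choice of $\omega$.

\appendix

\section{Proofs of the theorems}

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,B,D,\beta,\omega$. All bounds are uniform over $\PP(\alpha,B)$ and are asserted for large $n$. Note that $U_n\ge(\log t_n)^{1/2}\to\infty$. We fix a smooth even function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof uses four lemmas, which are proved in Appendix~\ref{S:lemmas}. Let
\[ H(m)=\Delta^{-1}\E\min(1,Y^2/m^2),\qquad m_1=\max(m_0,\lceil B\rceil). \]
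Call an integer $m$ \emph{admissible} if $m_0\le m\le m_1$ and $H(m)\le1/8$.

\begin{lem}
\label{lem:scale}
With probability $1-O(t_n^{-1})$, $\hat m$ is admissible. If $m$ is admissible and $\lambda=1/m$, then for all $u$:
\begin{enumerate}
\item[(a)] $\E w(Y)\le\Delta$ and $\E w(Y)^2\le2\Delta$;
\item[(b)] $|\gamma(u)|\le2/3$, and $|\phi(v)|^{-1}\le e^{2+\Delta m^2u^2}$ whenever $|v-u|\le\lambda$;
\item[(c)] $|\eta(u\pm\lambda)-\eta(u)|\lesssim1+|u|$ and $|\eta(u)|\lesssim1+u^2$.
\end{enumerate}
\end{lem}

There are at most $m_1$ admissible integers. By a union bound, it suffices to prove the theorem when the construction uses a fixed, nonrandom, admissible $m$. We assume this from now on. Then $\tau_j:=(K_j/t_{n,j})^{1/2}$ and $s_j$ are nonrandom and increasing in $j$, and
\begin{equation}
\label{eq:sj}
\tau_j^2=2\omega K_js_j^2,\qquad t_n^{-1}\lesssim s_j^2\lesssim1 .
\end{equation}

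\begin{lem}
\label{lem:bias}
There is a constant $C_0>0$ such that $\|\bar\psi_j-\psi^\star\|\le C_0K_j^{-\alpha}$ for all $j\ge0$.
\end{lem}

\begin{lem}
\label{lem:noise}
For all $j\le J$, $\E\|\hat\psi_j-\bar\psi_j\|^2\lesssim\tau_j^2$. Moreover, for all $j_0\le J$,
\[ \sum_{j=j_0}^J\prob(\|\hat\psi_j-\bar\psi_j\|>\tau_j)\lesssim2^{-j_0/2}+(\log t_n)^{-1}. \]
\end{lem}

\begin{lem}
\label{lem:block}
Let $\Lambda_j=1+|\log_2s_j^2|+\log_2(1+\|\hat\theta_j\|^2)$. For all data sets and all $j\le J$:
\begin{enumerate}
\item[(a)] $\Pi_n(\theta_j\ne0)\le(1-e^{-\beta})^{-1}\exp\{-\beta K_j+\omega t_{n,j}\|\hat\theta_j\|^2\}$;
\item[(b)] $\int\exp\{\|\theta_j-\hat\theta_j\|^2/(8s_j^2)\}\,d\Pi_n\le3\Lambda_j^2\,e^{(\beta+2)K_j}$.
\end{enumerate}
\end{lem}

\emph{The oracle level.} Let $C_1=(1+2^\alpha)C_0$, and let $j^*$ be the largest $j$ with $\tau_j\le C_1K_j^{-\alpha}$. We claim that $j^*$ exists and that $K_{j^*}\asymp K_n^\star$. With $c'=h_0/(12m)$, definition \eqref{eq:tnj} gives
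\[ \tau_j^2K_j^{2\alpha}\asymp K_j^{2\alpha+1}\bigl(t_n^{-1}+e^{-c'U_n/K_j}\bigr). \]
Let $\epsilon\in(0,1)$. If $K_j\le\epsilon K_n^\star$, the right side is at most $\epsilon^{2\alpha+1}+U_n^{2\alpha+1-c'/\epsilon}$. If $K_j\ge K_n^\star/\epsilon$, it is at least $\min\{\epsilon^{-2\alpha-1},U_n^{1-c'\epsilon}/\log U_n\}$. Taking $\epsilon$ to be a small constant proves the claim. Since $(\log t_n)^{1/3}\le K_n^\star=o(t_n)$, it follows that
\begin{equation}
\label{eq:jstar}
j^*\le J,\qquad \log\log t_n\lesssim j^*,\qquad\tau_{j^*}\lesssim K_{j^*}^{-\alpha}\asymp\eps_n .
\end{equation}

Define the event
\[ \mathcal E_n=\{\|\hat\psi_j-\bar\psi_j\|\le\tau_j\text{ for }j^*\le j\le J\}\cap\{\|\hat\theta_j\|\le t_n\text{ for }j\le j^*\}. \]
By Lemmas~\ref{lem:bias} and~\ref{lem:noise}, $\E\|\hat\theta_j\|^2\lesssim1$ for $j\le j^*$. Markov's inequality and the second part of Lemma~\ref{lem:noise} then give $\prob(\mathcal E_n)\to1$. The rest of the argument takes place on $\mathcal E_n$.

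\emph{Blocks above $j^*$.} For $j^*<j\le J$,
\[ \|\hat\theta_j\|\le\|\hat\psi_j-\psi^\star\|+\|\hat\psi_{j-1}-\psi^\star\|\le\tau_j+\tau_{j-1}+C_1K_j^{-\alpha}\le3\tau_j . \]
Hence, by Lemma~\ref{lem:block}(a),
\begin{equation}
\label{eq:high}
\Pi_n(K>K_{j^*})\lesssim\sum_{j>j^*}e^{-(\beta-9\omega)K_j}\to0 .
\end{equation}

\emph{Blocks up to $j^*$.} For these blocks, $\Lambda_j\lesssim\log t_n$ by \eqref{eq:sj}. By Lemma~\ref{lem:block}(b) and Markov's inequality, each of them satisfies
\begin{equation}
\label{eq:low}
\|\theta_j-\hat\theta_j\|\lesssim s_j(K_j+\log\log t_n)^{1/2}
\end{equation}
with posterior probability at least $1-(\log t_n)^{-2}$. There are $O(\log t_n)$ such blocks, so \eqref{eq:low} holds for all of them with posterior probability tending to one. In that case, by \eqref{eq:sj} and \eqref{eq:jstar},
\[ \sum_{j\le j^*}\|\theta_j-\hat\theta_j\|\lesssim s_{j^*}\{K_{j^*}^{1/2}+(j^*)^{3/2}\}\lesssim\tau_{j^*}\lesssim\eps_n . \]
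If also $K\le K_{j^*}$, then, because the estimated refinements telescope to $\hat\psi_{j^*}$,
\[ \|\psi-\psi^\star\|\le\sum_{j\le j^*}\|\theta_j-\hat\theta_j\|+\tau_{j^*}+C_0K_{j^*}^{-\alpha}\lesssim\eps_n . \]
Together with \eqref{eq:high}, this proves the first assertion.

\emph{The posterior mean.} For $j\le j^*$, Jensen's inequality and Lemma~\ref{lem:block}(b) show that the posterior mean of $\theta_j$ satisfies \eqref{eq:low}. For $j>j^*$, \eqref{eq:posttheta} shows that its norm is at most
\[ \|\hat\theta_j\|\,\Pi_n(\theta_j\ne0)\lesssim K_j^{1/2}e^{-(\beta-9\omega)K_j}. \]
These bounds sum over $j>j^*$ to $o(K_{j^*}^{-\alpha})$. The same telescoping gives $\|\tilde\psi_n-\psi^\star\|\lesssim\eps_n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $X$ be a driftless Brownian motion with $\sigma^2=1/200$, plus an independent compound Poisson process with L\'evy density $\psi$. Then $|\eta(u)|\le u^2/400+2\|\psi\|_1$. So the law of $X$ belongs to $\PP(\alpha,B)$ whenever
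\begin{equation}
\label{eq:member}
\|\psi\|_1\le1/800,\qquad\|\psi\|_{(\alpha)}\le1 .
\end{equation}
Fix $c_1\in(0,1/2)$ such that $2c_11_D$ satisfies \eqref{eq:member}. The norm of $\nabla_h^rf$ is at most $\min(2^r\|f\|,h^r\|f^{(r)}\|)$. Considering $h\ge d$ and $h<d$ separately, we get
\begin{equation}
\label{eq:interp}
\|f\|_{(\alpha)}\lesssim d^{-\alpha}\|f\|+d^{r-\alpha}\|f^{(r)}\|,\qquad0<d\le1 .
\end{equation}
A draw from $Q_n$ is a randomized estimator, so the usual reductions to testing apply. We prove the bound for each term of \eqref{eq:rate}. The theorem follows by using the larger term for each $n$.

\emph{The first term.} This part is standard; compare \citet{fl09}. Let $k=\lceil t_n^{1/(2\alpha+1)}\rceil$, and take a nonzero smooth function $f\ge0$ supported in $(0,1)$. For $z\in\{0,1\}^k$, put
\[ \psi_z(x)=c_11_D(x)+c_2k^{-\alpha}\sum_{i=1}^kz_i\,f\Bigl(k\,\frac{x-a}{b-a}-i+1\Bigr). \]
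By \eqref{eq:interp} with $d=1/k$, these densities satisfy \eqref{eq:member} when $c_2$ is small, and they are at most $1$. The Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov} gives at least $2^{k/8}$ vectors $z$ at mutual Hamming distances at least $k/8$. The corresponding densities are separated in $L_2(D)$ by a multiple of $c_2k^{-\alpha}$.

The Kullback--Leibler divergence between two laws of the data is at most that between the Poisson processes of jumps on $[0,t_n]$. The latter is at most
\[ t_n\int_D(\psi_z-\psi_{z'})^2/\psi_{z'}\lesssim c_2^2\,t_nk^{-2\alpha}\le c_2^2k . \]
For small $c_2$, Fano's inequality shows that every rule for identifying $z$ has maximal error probability at least $1/2$. This gives the bound with rate $k^{-\alpha}$.

\emph{The second term.} We need a function with no low frequencies that varies slowly on a half-line. High-frequency perturbations are the usual tool for deconvolution lower bounds \citep{fan}. Functions that locally vary more slowly than their lowest frequency are called suboscillations \citep{ccf}. The next lemma gives a version in which the cost is exponential in the width of the spectral gap.

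\begin{lem}
\label{lem:gap}
For every $R\ge1$, there is a smooth real function $G$ such that $\F G=0$ on $[-R/4,R/4]$ and
\[ \|G\|_1+\|G\|_\infty\le Ce^{28R},\qquad\|G\|_{L_2[0,1]}\ge\tfrac13,\qquad\|G^{(i)}\|_{L_2[0,\infty)}\le C_i'\quad(i\ge0). \]
The constants $C$ and $C_i'$ do not depend on $R$.
\end{lem}

Let $\epsilon=1/2$ if $\alpha\le1/2$, and $\epsilon=(\alpha-1/2)/2$ otherwise. Put
\[ R=\frac{\epsilon\log U_n}{28},\qquad d=\frac{\sigma R}{32U_n},\qquad g(x)=c_3\,d^{\alpha-1/2}\,G\Bigl(\frac{x-a}d\Bigr). \]
Then $d\asymp U_n^{-1}\log U_n\to0$. By Lemma~\ref{lem:gap} and \eqref{eq:interp},
\[ \|g\|\ge c_3d^\alpha/3,\qquad\|g\|_{(\alpha)}\lesssim c_3,\qquad\|g\|_1\lesssim d^{\alpha+1/2}U_n^\epsilon\to0 . \]
If $\alpha>1/2$, then also $\|g\|_\infty\lesssim d^{\alpha-1/2}U_n^\epsilon\to0$. Finally, $\F g$ vanishes on $[-\Omega,\Omega]$, where $\Omega=8U_n/\sigma$. In particular, $\int g=0$.

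Write $g^-=\max(-g,0)$, and define
\[ \psi_0=\begin{cases}g^-&\text{if }\alpha<1,\\ g^-1_{D^c}+c_11_D&\text{if }\alpha\ge1,\end{cases}\qquad\psi_t=\psi_0+tg,\quad0\le t\le1. \]
These functions are nonnegative and have the same integral. For small $c_3$, both $\psi_0$ and $\psi_1$ satisfy \eqref{eq:member}. When $\alpha<1$, this uses that $r=1$ and that taking positive or negative parts does not increase first differences. When $\alpha>1/2$, both are at most $1$ on $\RR$.

Let $\Phi$ be the $\nm(0,\sigma^2\Delta)$ density. Under $\psi_t$, an increment has density
\[ \mathcal L_t=e^{-\Delta\|\psi_0\|_1}\,\Phi*\sum_{i\ge0}(\Delta\psi_t)^{*i}/i! . \]
Its derivative with respect to $t$, in $L_1$, is $\Delta\,g*\mathcal L_t$. Hence $\|\mathcal L_1-\mathcal L_0\|_1\le\Delta\|g*\Phi\|_1$. By the spectral gap, $g*\Phi=g*\Phi_1$, where $\F\Phi_1(u)=\{1-\chi(u/\Omega)\}\F\Phi(u)$. In the variable $v=\sigma\Delta^{1/2}u$, this transform is
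\[ \zeta(v)=\bigl[1-\chi\{v/(8\sqrt{\log t_n})\}\bigr]e^{-v^2/2}, \]
which vanishes for $|v|\le4\sqrt{\log t_n}$. Rescaling the transform does not change $\|\Phi_1\|_1$. The Cauchy--Schwarz inequality and Plancherel's theorem therefore give $\|\Phi_1\|_1\lesssim\|\zeta\|_2+\|\zeta'\|_2\lesssim t_n^{-4}$.

The total variation distance between the two laws of $(Y_1,\ldots,Y_n)$ is thus at most $n\Delta\|g\|_1\|\Phi_1\|_1\to0$. Every test between them has maximal error probability at least $1/2-o(1)$. Since $\|\psi_1-\psi_0\|\ge c_3d^\alpha/3$, the bound holds with rate $d^\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, statements 2 and 3 are each equivalent to $\eps_n=O(t_n^{-\alpha/(2\alpha+1)})$, that is, to $t_n^{1/(2\alpha+1)}=O(U_n/\log U_n)$. This forces $\log t_n=O(\log U_n)$, and so it implies
\[ t_n^{1/(2\alpha+1)}\log t_n=O(U_n). \]
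The converse holds because $x/\log x$ is increasing for $x>e$. Substituting for $U_n$ and raising to the power $2\alpha+1$ turns the display into statement 1. \qed

\section{Proofs of the lemmas}
\label{S:lemmas}

\subsection{Proof of Lemma~\ref{lem:scale}}

Write $\sinc x=(\sin x)/x$. We have $\min(1,x^2)\le7(1-\sinc x)$, and $|1-\phi|\le\Delta|\eta|$ because $\re\eta\le0$. So, by \eqref{eq:class},
\[ H(m_1)\le\frac7\Delta\int_0^1\{1-\re\phi(v/m_1)\}\,dv\le\frac7{200}. \]
For $m_0\le m\le m_1$, the variable $\hat H(m)$ has mean $H(m)$ and variance at most $H(m)/t_n\le m_1^2H(m_1)/t_n$. With probability $1-O(t_n^{-1})$, we thus have $|\hat H(m)-H(m)|\le1/40$ for all these $m$. Then $\hat H(m_1)\le1/16$, so $\hat m\le m_1$, and $H(\hat m)\le1/16+1/40<1/8$.

Now let $m$ be admissible. Part (a) follows from $w(x)\le4\min(1,x^2/m^2)$.

For (b), if $|u|\le\lambda$, then $1-\re\phi(u)\le2\Delta H(m)\le\Delta/4$. Hence $|\phi(u)|\ge1-\Delta/4\ge e^{-\Delta/3}$, that is, $-\re\eta(u)\le1/3$. By \eqref{eq:gamma0}, $|\gamma|\le2/3$. For integers $k\ge1$, the inequality $1-\cos kx\le k^2(1-\cos x)$ gives $-\re\eta(ku)\le-k^2\re\eta(u)$. Therefore, for any $u$ and $|v-u|\le\lambda$,
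\[ -\re\eta(v)\le(1+m|v|)^2/3\le(2+m|u|)^2/3\le2+m^2u^2 . \]
Since $\Delta\le1$, this proves (b).

For (c), apply \eqref{eq:gamma0} with both $u$ and $\lambda$ equal to an arbitrary $v>0$. This gives $|\eta(2v)|\le4|\eta(v)|$, so \eqref{eq:class} implies $|\eta|\lesssim1$ on $[-1,1]$. Thus $\eta(u+\lambda)-\eta(u)$ is bounded for $u\in[-\lambda,0]$. By \eqref{eq:gamma}, it changes by at most $2/3$ when $u$ is shifted by $\lambda\ge1/m_1$. This proves the first bound, and summing it proves the second. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

We use two standard facts, valid for $\|f\|_{(\alpha)}\le B$. Jackson's theorem \citep[Chapter~7]{dl} gives $\|f-P_Kf\|\lesssim K^{-\alpha}$. The equivalence of the modulus of smoothness and the $K$-functional \citep[Chapter~6, Theorem~2.4]{dl} gives, for $0<h\le h_0$, a decomposition $f=F_1+F_2$ on $D$ with $\|F_1\|\lesssim h^\alpha$ and $\|F_2^{(r)}\|\lesssim h^{\alpha-r}$.

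Apply the second fact to $\psi^\star$ with $h=h_j$. The derivatives of $w$ are bounded, and $\|F_2^{(i)}\|\lesssim\|F_2\|+\|F_2^{(r)}\|$ for $i\le r$. So $g:=w\psi^\star=g_1+g_2$, with $\|g_1\|\lesssim h^\alpha$ and $\|g_2^{(r)}\|\lesssim h^{\alpha-r}$.

Evaluating the polynomial in \eqref{eq:kernel} at $1$ and at $2^q$ gives
\[ \sum_ic_{ji}=1,\qquad\sum_ic_{ji}2^{iq}=0\quad(1\le q\le j). \]
Its coefficients alternate in sign, so
\begin{equation}
\label{eq:weights}
\sum_i|c_{ji}|\le\prod_{q\ge1}\frac{1+2^{-q}}{1-2^{-q}}<9,\qquad\sum_i|c_{ji}|2^{ir}\le\prod_{q\ge1}\frac{1+2^{r-q}}{1-2^{-q}}<\infty .
\end{equation}
By \eqref{eq:space}, $\A_j\gamma-g=\int_1^7(S_zg)\,p_j(z)\,dz$, where
\[ S_zg(x)=\sum_ic_{ji}\,g(x+e_x2^ihz)-g(x) \]
and all the arguments lie in $D$. The first bound in \eqref{eq:weights} gives $\|S_zg_1\|\lesssim h^\alpha$. If $j\ge r-1$, expand $g_2$ about $x$ to order $r-1$. The polynomial terms cancel, and Minkowski's inequality applied to the integral remainder gives
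\[ \|S_zg_2\|\lesssim\sum_i|c_{ji}|(2^ih)^r\|g_2^{(r)}\|\lesssim h^\alpha . \]
If $j<r-1$, then $\|S_zg\|\lesssim1\lesssim h^\alpha$ directly. In both cases,
\[ \|\bar\psi_j-\psi^\star\|\le\underline w^{-1}\|\A_j\gamma-g\|+\|P_{K_j}\psi^\star-\psi^\star\|\lesssim K_j^{-\alpha}. \tag*{\qed} \]

\subsection{Proof of Lemma~\ref{lem:noise}}

\emph{Step 1: linearization.} Put $\ell=\ell(u)=\Delta(1+u^2)$ and $\Gamma=\Gamma(u)=e^{\Delta m^2u^2}$, so that $\Delta\le\ell\le\Gamma$. Define
\[ \xi(u)=t_n^{-1}\sum_{i=1}^n\{w(Y_i)e^{\ii uY_i}-\E w(Y)e^{\ii uY}\}. \]
By Lemma~\ref{lem:scale}(a), $\E|\xi(u)|^2\le2/t_n$. We show that, for all $u$,
\begin{align}
\E|\hat\gamma(u)-\gamma(u)-\xi(u)|^2&\lesssim t_n^{-1}(\ell+t_n^{-1})\,\Gamma^4,\label{eq:lin}\\
|\Delta^{-1}\E w(Y)e^{\ii uY}-\gamma(u)|&\lesssim\ell.\label{eq:small}
\end{align}

Let the subscripts $0,+,-$ denote evaluation at $u,u+\lambda,u-\lambda$. Put
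\[ \epsilon=\hat\phi/\phi-1,\qquad\bar\epsilon=\max(|\epsilon_0|,|\epsilon_+|,|\epsilon_-|),\qquad L=\Delta^{-1}(2\epsilon_0-\epsilon_+-\epsilon_-). \]
If $\bar\epsilon\le1/4$, then
\[ \Delta\gamma(u)+2\Log(1+\epsilon_0)-\Log(1+\epsilon_+)-\Log(1+\epsilon_-) \]
is a logarithm of the ratio that defines $\hat\gamma(u)$. Its modulus is at most $2/3+4/3=2<\pi$, so it equals $\Delta\hat\gamma(u)$. It follows that $|\hat\gamma-\gamma-L|\le4\bar\epsilon^2/\Delta$. If $\bar\epsilon>1/4$, then $|\hat\gamma-\gamma-L|\le(3+4\bar\epsilon)/\Delta\le64\bar\epsilon^2/\Delta$. As $\hat\phi$ is an average of bounded independent variables, Lemma~\ref{lem:scale}(b) gives $\E\bar\epsilon^4\lesssim\Gamma^4/n^2$. Thus
\begin{equation}
\label{eq:quad}
\E|\hat\gamma-\gamma-L|^2\lesssim\Gamma^4/t_n^2 .
\end{equation}

Next, let $\vartheta=1/\phi-1$. Then $L-\xi=t_n^{-1}\sum_i\{F(Y_i)-\E F(Y)\}$, where
\[ F(y)=e^{\ii uy}\bigl\{(2\vartheta_0-\vartheta_+-\vartheta_-)+(1-e^{\ii\lambda y})\vartheta_++(1-e^{-\ii\lambda y})\vartheta_-\bigr\}. \]
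Lemma~\ref{lem:scale} gives $|\vartheta_\pm|\le\Delta|\eta_\pm|/|\phi_\pm|\lesssim\Gamma\ell$. Put $z_\pm=\Delta(\eta_\pm-\eta_0)$, so that $z_++z_-=-\Delta\gamma(u)$ and $|z_\pm|^2\lesssim\Delta\ell$. We use the inequality
\begin{equation}
\label{eq:exp}
|e^z-1-z|\le|z|^2\max(1,|e^z|).
\end{equation}
Since $|\phi_0|^{-1}\max(1,|e^{-z_\pm}|)=\max(|\phi_0|^{-1},|\phi_\pm|^{-1})\lesssim\Gamma$, it gives
\[ |2\vartheta_0-\vartheta_+-\vartheta_-|=|\phi_0|^{-1}|2-e^{-z_+}-e^{-z_-}|\lesssim\Gamma\Delta(1+\ell). \]
Also $|1-e^{\pm\ii\lambda y}|^2=w(y)$ and $\E w(Y)\le\Delta$. Therefore
\[ \E|L-\xi|^2\le nt_n^{-2}\,\E|F(Y)|^2\lesssim t_n^{-1}\Gamma^2\{\Delta(1+\ell)^2+\ell^2\}\lesssim t_n^{-1}\Gamma^3\ell . \]
With \eqref{eq:quad}, this proves \eqref{eq:lin}.

Finally, $\E w(Y)e^{\ii uY}=\phi_0(2-e^{z_+}-e^{z_-})$. By \eqref{eq:exp} and $|\phi|\le1$, this equals $\Delta\phi_0\gamma(u)+O(\Delta\ell)$. Since $|\phi_0-1|\lesssim\ell$, we obtain \eqref{eq:small}.

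\medskip
\emph{Step 2: the discarded frequencies.} Fix $j$, and write $h=h_j$, $N=N_j$ and
\[ \tau^2=h^{-1}(t_n^{-1}+e^{-Vh/3}),\qquad Z=\A_j(\hat\gamma1_{[-V,V]}-\gamma). \]
By \eqref{eq:tnj}, $\tau_j=20\tau/\underline w$. Also $\|\hat\psi_j-\bar\psi_j\|\le\|Z\|/\underline w$. So it suffices to bound $\E\|Z\|^2$ and $\prob(\|Z\|>20\tau)$.

We have $|\F p_j(v)|=\sinc^2(v)\,|\sinc(v/N)|^N$ and $|\sinc x|\le e^{-\min(x^2,1)/6}$. The resulting bound on $|\F p_j(v)|$ decreases in $|v|$, so \eqref{eq:weights} gives
\begin{equation}
\label{eq:env}
|\F\kappa_j(u)|^2\le81\min\{1,(hu)^{-4}\}\exp\{-\tfrac13\min(h^2u^2/N,\,N)\}.
\end{equation}
Plancherel's theorem, applied on each half of $D$, gives the first of the two relations
\begin{equation}
\label{eq:planch}
\|\A_jz\|^2\le\frac1\pi\int|\F\kappa_j|^2|z|^2,\qquad\frac{81}\pi\int\min\{1,(hu)^{-4}\}\,du=\frac{216}{\pi h}\le\frac{69}h .
\end{equation}
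Since $Vh\le N\le Vh+1$, the exponential in \eqref{eq:env} is at most $e^{-(Vh-1)/3}$ for $|u|>V$. As $|\gamma|\le2/3$, it follows that
\begin{equation}
\label{eq:leak}
\|\A_j(\gamma1_{|u|>V})\|^2\le\tfrac49\cdot69\,e^{1/3}\,h^{-1}e^{-Vh/3}\le(7\tau)^2 .
\end{equation}

\medskip
\emph{Step 3: levels with $Vh<2\log t_n$.} Here $\tau^2\ge h^{-1}t_n^{-2/3}$. For $|u|\le V$, we have $\Gamma^4\le t_n^{1/4}$ and $\ell\lesssim\log t_n$, so \eqref{eq:lin} gives $\E|\hat\gamma-\gamma|^2\lesssim t_n^{-3/4}\log t_n$. By \eqref{eq:planch},
\[ \E\|\A_j\{(\hat\gamma-\gamma)1_{[-V,V]}\}\|^2\lesssim\tau^2\,t_n^{-1/12}\log t_n . \]
With \eqref{eq:leak}, this gives $\E\|Z\|^2\lesssim\tau^2$ and
\begin{equation}
\label{eq:fine}
\prob(\|Z\|>20\tau)\lesssim t_n^{-1/12}\log t_n .
\end{equation}

\medskip
\emph{Step 4: levels with $Vh\ge2\log t_n$.} Write $Z=\A_j\xi+Z'-\A_j(\gamma1_{|u|>V})$, where
\[ Z'=\A_j\{(\hat\gamma-\gamma-\xi)1_{|u|\le V}-\xi1_{|u|>V}\}. \]
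Now $N\le2Vh$. For $|u|\le V$, the exponential in \eqref{eq:env} is at most $e^{-hu^2/(6V)}$. This is at most $\Gamma^{-4}$, because
\[ \frac h{6V}\ge\frac{\log t_n}{3V^2}\ge\frac{\log t_n}{4V^2}=4\Delta m^2 . \]
So the decay of $\F\kappa_j$ cancels the growth in \eqref{eq:lin}. For $|u|>V$, the exponential is $O(t_n^{-2/3})$. Hence
\begin{equation}
\label{eq:rem}
\E\|Z'\|^2\lesssim\frac1{t_n}\int\min\{1,(hu)^{-4}\}\{\ell(u)+t_n^{-2/3}\}\,du\lesssim\tau^2(\Delta h^{-2}+t_n^{-2/3}).
\end{equation}

It remains to show that $\|\A_j\xi\|$ concentrates. By \eqref{eq:space}, $\A_j\xi=t_n^{-1}\sum_i\bar W_i$, where
\[ W_i(x)=w(Y_i)\,\kappa_j\{e_x(Y_i-x)\},\qquad\bar W_i=W_i-\E W_i . \]
By \eqref{eq:planch}, $\|W_i\|^2\le69\,w(Y_i)^2/h$. Lemma~\ref{lem:scale}(a) and $w\le4$ then give
\begin{equation}
\label{eq:mom}
\E\|W_1\|^2\le\frac{138\Delta}h,\qquad\E\|W_1\|^4\lesssim\frac\Delta{h^2},\qquad\E\|\A_j\xi\|^2\le\frac{138}{t_nh}.
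\end{equation}

Let $I\subset[a+h,b-h]$ be an interval of length at most $h$, with midpoint $y_0$. The function $\chi_I(y)=\chi\{(y-y_0)/h\}$ equals $1$ on $I$ and is supported in $D$. By Fourier inversion and \eqref{eq:small},
\[ \Bigl|\Delta^{-1}\E\,w(Y)\chi_I(Y)-\int\chi_I\,d\rho\Bigr|\lesssim\int h|\F\chi(hu)|\,\ell(u)\,du\lesssim\Delta h^{-2}. \]
By the Cauchy--Schwarz inequality, $\int\chi_I\,d\rho\le4B(2h)^{1/2}$. Hence
\[ \E\,w(Y)^21_I(Y)\lesssim\Delta\,b_h,\qquad b_h:=h^{1/2}+\Delta h^{-2}. \]
As a function of $y$, the $i$th term of $\kappa_j\{e_x(y-x)\}$ in \eqref{eq:kernel} is bounded by $|c_{ji}|/(2^ih)$. Its support is covered by $6\cdot2^i$ such intervals. So
\[ \sup_{x\in D}\E\,w(Y)^2|\kappa_j\{e_x(Y-x)\}|\lesssim\Delta\,b_h/h . \]
Also $\int_D|\kappa_j\{e_x(y-x)\}|\,dx\le18$ for every $y$. For $f\in L_2(D)$, the Cauchy--Schwarz inequality now gives
\[ \E\langle\bar W_1,f\rangle^2\le\E\langle W_1,f\rangle^2\le18\int_Df(x)^2\,\E\,w(Y)^2|\kappa_j\{e_x(Y-x)\}|\,dx\lesssim\frac{\Delta\,b_h}h\|f\|^2 . \]
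Apply this conditionally with $f=\bar W_2$, and use \eqref{eq:mom}, to get
\[ \Var\|\A_j\xi\|^2=\frac{n\Var\|\bar W_1\|^2+2n(n-1)\,\E\langle\bar W_1,\bar W_2\rangle^2}{t_n^4}\lesssim\frac{t_n^{-1}+b_h}{(t_nh)^2}. \]
Since $(12\tau)^2\ge144/(t_nh)$, Chebyshev's inequality gives $\prob(\|\A_j\xi\|>12\tau)\lesssim t_n^{-1}+b_h$. Combine this with \eqref{eq:leak} and with the bound on $\prob(\|Z'\|>\tau)$ that follows from \eqref{eq:rem}. We obtain
\begin{equation}
\label{eq:coarse}
\prob(\|Z\|>20\tau)\lesssim h^{1/2}+\Delta h^{-2}+t_n^{-2/3}.
\end{equation}
The bound $\E\|Z\|^2\lesssim\tau^2$ follows from \eqref{eq:leak}, \eqref{eq:rem} and \eqref{eq:mom}.

\medskip
\emph{Step 5: summation.} There are $O(\log t_n)$ levels, and $\sum_{j\ge j_0}h_j^{1/2}\lesssim2^{-j_0/2}$. Over the levels of Step~4, the terms $\Delta h_j^{-2}$ form a geometric series with sum $O\{\Delta V^2/(\log t_n)^2\}=O(1/\log t_n)$. Summing \eqref{eq:fine} and \eqref{eq:coarse} completes the proof. \qed

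\subsection{Proof of Lemma~\ref{lem:block}}

Drop the subscript $j$, and write $y=\hat\theta$. The factor $e^{-\|\theta-y\|^2/(2s^2)}$ is at most $1$. So the posterior odds of $\theta\ne0$ are at most $e^{-\beta K}(1-e^{-\beta K})^{-1}e^{\|y\|^2/(2s^2)}$, which proves (a).

For (b), put $z_v=\|y\|^2/(v+s^2)$. By \eqref{eq:posttheta}, we can write
\[ \theta-y=-\frac{s^2}{v+s^2}\,y+\Bigl(\frac{vs^2}{v+s^2}\Bigr)^{1/2}\zeta, \]
where $\zeta\sim\nm(0,I_K)$ is independent of $v$. Hence $\|\theta-y\|^2\le2s^2(z_v+\|\zeta\|^2)$. The mean of $e^{\|\zeta\|^2/4}$ is $2^{K/2}$, so the integral in (b) is at most
\[ 2^{K/2}\sum_v\pi_n(v)\,e^{z_v/4}. \]
If $\|y\|^2\le2Ks^2$, then $z_v\le2K$ for all $v$, and (b) follows.

Otherwise, choose $v_0=2^l$ with $\|y\|^2/(2K)<v_0\le\|y\|^2/K$. Then $2K/3\le z_{v_0}\le2K$. Also $s^2<2^l\le\|y\|^2$, so $1+|l|\le\Lambda$. Since $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<3$, this gives $\tilde\pi(v_0)\ge e^{-\beta K}/(3\Lambda^2)$. By \eqref{eq:postv}, $\pi_n(v)\propto\tilde\pi(v)z_v^{K/2}e^{-z_v/2}$. Therefore
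\[ \sum_v\pi_n(v)\,e^{z_v/4}\le\frac{\sup_{z>0}z^{K/2}e^{-z/4}}{\tilde\pi(v_0)\,(2K/3)^{K/2}e^{-K}}=\frac{(3e)^{K/2}}{\tilde\pi(v_0)}. \]
As $(6e)^{1/2}<e^2$, this proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

The construction is in the spirit of Carleman's method of analytic continuation. It uses a bounded analytic function that is larger at one interior point than on a long piece of the boundary.

Let $\pi_R$ be the probability measure with density $Re^{Rx}$ on $(-\infty,0)$, and put
\[ \nu=2R\,(4\delta_0-7\pi_R+3\pi_R*\pi_R),\qquad\Xi=\sum_{k\ge0}\nu^{*k}/k! . \]
Then $\Xi$ is a real signed measure on $(-\infty,0]$ with total variation at most $e^{28R}$. For $\re z\ge0$, we have $\int e^{zx}\,\pi_R(dx)=(1+z/R)^{-1}$, and so
\[ Q(z):=\int e^{zx}\,\Xi(dx)=\exp\Bigl\{\frac{2z(1+4z/R)}{(1+z/R)^2}\Bigr\}. \]
Since $R\ge1$, we have $Q(1)\ge e^2$. On the imaginary axis,
\[ \log|Q(\ii Rv)|=\frac{2Rv^2(4v^2-2)}{(1+v^2)^2}\le0,\qquad|v|\le\tfrac12 . \]

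Fix a smooth function $f$ with $0\le f(x)\le e^{-x}$, which vanishes for $x\le-1$ and equals $e^{-x}$ for $x\ge0$. Let $G_0=f*\Xi/Q(1)$. Because $\Xi$ is supported on $(-\infty,0]$, we have $G_0(x)=e^{-x}$ for all $x\ge0$. Define $G_1$ by $\F G_1(u)=\chi(2u/R)\,\F G_0(u)$, and put $G=G_0-G_1$. Then $G$ is real and smooth, and $\F G=0$ on $[-R/4,R/4]$.

The function $G_1$ is the convolution of $G_0$ with a kernel whose $L_1$ norm does not depend on $R$. This gives $\|G\|_1+\|G\|_\infty\le Ce^{28R}$. The two bounds on $Q$ give $|\F G_1|\le e^{-2}|\F f|$, so $\|G_1^{(i)}\|_2\le e^{-2}\|f^{(i)}\|_2$ for all $i\ge0$. As $G=e^{-x}-G_1$ on $[0,\infty)$, the bounds on the derivatives follow. Finally, $\|f\|_2\le e/\sqrt2$, and hence
\[ \|G\|_{L_2[0,1]}\ge\{(1-e^{-2})/2\}^{1/2}-(e\sqrt2)^{-1}>1/3 . \tag*{\qed} \]

\begin{thebibliography}{99}
\small

\bibitem[Belomestny et~al.(2019)]{bgss}
Belomestny, D., Gugushvili, S., Schauer, M., and Spreij, P. (2019). Nonparametric Bayesian inference for gamma-type L\'evy subordinators. {\em Commun. Math. Sci.}, 17:781--816.

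\bibitem[Belomestny and Rei{\ss}(2006)]{br}
Belomestny, D. and Rei{\ss}, M. (2006). Spectral calibration of exponential L\'evy models. {\em Finance Stoch.}, 10:449--474.

\bibitem[Bissiri et~al.(2016)]{bhw}
Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016). A general framework for updating belief distributions. {\em J. R. Stat. Soc. B}, 78:1103--1130.

\bibitem[Chremmos et~al.(2017)]{ccf}
Chremmos, I., Chen, Y., and Fikioris, G. (2017). Suboscillations with arbitrary shape. {\tt arXiv:1705.02977}.

\bibitem[Coca(2018)]{coca}
Coca, A.~J. (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. {\tt arXiv:1803.09849}.

\bibitem[Comte and Genon-Catalot(2011)]{cg}
Comte, F. and Genon-Catalot, V. (2011). Estimation for L\'evy processes from high frequency data within a long time interval. {\em Ann. Statist.}, 39:803--837.

\bibitem[DeVore and Lorentz(1993)]{dl}
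DeVore, R.~A. and Lorentz, G.~G. (1993). {\em Constructive Approximation}. Springer.

\bibitem[Duval and Kappus(2019)]{dk}
Duval, C. and Kappus, J. (2019). Adaptive procedure for Fourier estimators: application to deconvolution and decompounding. {\em Electron. J. Stat.}, 13:3424--3452.

\bibitem[Duval and Mariucci(2021)]{dm}
Duval, C. and Mariucci, E. (2021). Spectral-free estimation of L\'evy densities in high-frequency regime. {\em Bernoulli}, 27:2649--2674.

\bibitem[Fan(1991)]{fan}
Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Ann. Statist.}, 19:1257--1272.

\bibitem[Figueroa-L\'opez(2009)]{fl09}
Figueroa-L\'opez, J.~E. (2009). Nonparametric estimation for L\'evy models based on discrete-sampling. {\em IMS Lecture Notes Monogr. Ser.}, 57:117--146.

\bibitem[Figueroa-L\'opez(2011)]{fl11}
Figueroa-L\'opez, J.~E. (2011). Sieve-based confidence intervals and bands for L\'evy densities. {\em Bernoulli}, 17:643--670.

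\bibitem[Gao and Zhou(2016)]{gz}
Gao, C. and Zhou, H.~H. (2016). Rate exact Bayesian adaptation with modified block priors. {\em Ann. Statist.}, 44:318--345.

\bibitem[Gugushvili et~al.(2018)]{gms}
Gugushvili, S., van~der Meulen, F., and Spreij, P. (2018). A non-parametric Bayesian approach to decompounding from high frequency data. {\em Stat. Inference Stoch. Process.}, 21:53--79.

\bibitem[Hoffmann et~al.(2015)]{hrs}
Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. {\em Ann. Statist.}, 43:2259--2295.

\bibitem[H\"ormander(1990)]{hormander}
H\"ormander, L. (1990). {\em The Analysis of Linear Partial Differential Operators I}, 2nd edition. Springer.

\bibitem[Kappus(2014)]{kappus}
Kappus, J. (2014). Adaptive nonparametric estimation for L\'evy processes observed at low frequency. {\em Stochastic Process. Appl.}, 124:730--758.

\bibitem[Kappus and Rei{\ss}(2010)]{kr}
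Kappus, J. and Rei{\ss}, M. (2010). Estimation of the characteristics of a L\'evy process observed at arbitrary frequency. {\em Stat. Neerl.}, 64:314--328.

\bibitem[Neumann and Rei{\ss}(2009)]{nr}
Neumann, M.~H. and Rei{\ss}, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. {\em Bernoulli}, 15:223--248.

\bibitem[Nickl and S\"ohl(2019)]{ns}
Nickl, R. and S\"ohl, J. (2019). Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. {\em Electron. J. Stat.}, 13:3513--3571.

\bibitem[Sato(2013)]{sato}
Sato, K. (2013). {\em L\'evy Processes and Infinitely Divisible Distributions}, revised edition. Cambridge University Press.

\bibitem[Seeley(1964)]{seeley}
Seeley, R.~T. (1964). Extension of $C^\infty$ functions defined in a half space. {\em Proc. Amer. Math. Soc.}, 15:625--626.

\bibitem[Trabs(2015)]{trabs}
Trabs, M. (2015). Quantile estimation for L\'evy measures. {\em Stochastic Process. Appl.}, 125:3484--3521.

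\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem[Ueltzh\"ofer and Kl\"uppelberg(2011)]{uk}
Ueltzh\"ofer, F.~A.~J. and Kl\"uppelberg, C. (2011). An oracle inequality for penalised projection estimation of L\'evy densities from high-frequency observations. {\em J. Nonparametr. Stat.}, 23:967--989.

\bibitem[Wang and Martin(2021)]{wm}
Wang, Z. and Martin, R. (2021). Gibbs posterior inference on a L\'evy density under discrete sampling. {\tt arXiv:2109.06567}.

\bibitem[Zhang(2006)]{zhang}
Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. {\em IEEE Trans. Inform. Theory}, 52:1307--1321.

\end{thebibliography}

\end{document}
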